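# Gauss-Newton at the Degrees-of-Freedom Limit: The Exact Optimal Convergence Curve for Fixed-Rank Gaussian Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times n$ matrix of fixed rank $r$, with fixed distinct singular values, from $m\sim\alpha n$ Gaussian measurements. We consider all methods that access the sensing matrices through Jacobians of a factorization of width $n^{o(1)}$. They include gradient descent, alternating least squares and Gauss-Newton. For uniformly random singular vectors, we determine the smallest limiting error that such a method can have after $\tau\log n$ Jacobian evaluations. It is an explicit staircase function of $\tau$. A polynomial-time damped Gauss-Newton scheme, with random probe vectors and polylogarithmically many parallel runs, attains the whole staircase. For every $\alpha>2r$, it reaches the region of quadratic convergence within $\lceil r\log_2 n\rceil$ evaluations, with probability tending to one. Exact recovery in this setting therefore needs asymptotically no more measurements than the matrix has degrees of freedom. The lower bound also rules out a dimension-free global Q-linear rate for Gauss-Newton from a random start.

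## 1 Introduction

In low-rank matrix sensing, one observes $b=\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m}$ for an unknown $M\in\mathbb R^{n\times n}$ of rank $r$. A standard approach is to solve

$$\min_{L,R\in\mathbb R^{n\times d}}\ \tfrac12\|\mathcal A(LR^\top)-b\|^2,\qquad d\ge r.\tag{1}$$

Jia, Feng, Meng and Sun [1] asked whether Gauss-Newton steps can remove the plateaus that slow gradient descent from a random start. We determine which plateaus are unavoidable, how high and how long they are, and how many measurements are needed to pass all of them.

**(a) Progress on iteration counts.** Xu et al. [2] analyzed damped scaled gradient descent from a small random start. Their bound contains $\log\kappa\cdot\log(\kappa n)$, where $\kappa$ is the condition number. The approximated Gauss-Newton (AGN) method of [1] was proposed to remove this term. Liu et al. [3] proved local convergence of the same iteration and left global convergence open. For rank one, randomly initialized alternating least squares was analyzed with reused samples in [4] and with fresh samples in [5].

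**(b) Progress on sample size.** A rank-$r$ matrix has $r(2n-r)$ degrees of freedom. Nuclear norm minimization needs about $6nr$ measurements when $r\ll n$ [6]. Spectrally initialized non-convex methods attain a sample size linear in $nr$, without a sharp constant [7–9]. Replica calculations [10] and experiments [11] suggest that efficient recovery is possible near the degrees-of-freedom count. We know of no earlier proof at fixed rank.

**Table 1:** Guarantees for accuracy $\varepsilon$. The last two rows use Assumption 1, small $\varepsilon$, and the constant $\tau_r$ of Section 4.

| Method | Samples | Iterations |
|---|---|---|
| ScaledGD($\lambda$), PSD target [2] | $nr^2\,\mathrm{poly}(\kappa)$ | $O(\log\kappa\log(\kappa n)+\log\frac1\varepsilon)$ |
| Alternating least squares, $r=1$ [4] | $O(n\log^4n)$ | $O(\log\frac n\varepsilon/\log\log n)$ |
| This paper | $\alpha n$, any $\alpha>2r$ | $(\tau_r+o(1))\log n+O(\log\log\frac1\varepsilon)$ |
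| Any Jacobian method of width $n^{o(1)}$ | $\alpha n$, any $\alpha>2r$ | at least $(\tau_r-o(1))\log n$ |

**Our contributions.** For Gaussian measurements and a fixed spectrum with distinct singular values, we prove three results. First, we bound the error of every Jacobian method from below throughout logarithmic time. Second, we construct one method that attains this bound for every $\alpha$, without knowing the singular values. Third, this method yields exact recovery whenever $\alpha>2r$.

Section 2 reviews related work, and Section 3 presents the method. Section 4 defines the optimal curve, Section 5 states the results, and Section 6 evaluates the curve in examples. The proofs are in the appendix.

## 2 Related work

### 2.1 Query lower bounds

Simchowitz, El Alaoui and Recht [12] proved logarithmic lower bounds for PCA by controlling the overlap between a planted vector and the queried subspace. Kacham and Woodruff [13] treated adaptive noisy linear measurements of a matrix. Lemma 3 follows their strategy of changing measure one round at a time. In our problem the effective noise comes from the unrecovered part of $M$, so it changes during the run and must be computed exactly. Worst-case lower bounds for Gauss-Newton on general nonlinear systems appear in [14].

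### 2.2 Message passing and incremental learning

The equation for our plateau heights has the form of a Bayesian state-evolution fixed point, as in [10]. Celentano, Montanari and Wu [15] proved that message passing is optimal among first-order methods for a bounded number of iterations in other estimation models. Li, Fan and Wei [16] followed message passing from a random start in $\mathbb Z_2$ synchronization. Jin et al. [17] showed that gradient descent learns singular components in order. Our use of posterior identities is in the spirit of the Nishimori identities of statistical physics.

### 2.3 Gauss-Newton methods

Local quadratic convergence in low-rank recovery is known [9, 18, 19], and our last phase uses that argument. Our probes are Golub-Kahan vectors [20]. Updates orthogonal to previous iterates also appear in Subag's algorithm for spherical spin glasses [21].

## 3 Proposed method

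### 3.1 Jacobian methods

**Definition 1.** A *Jacobian method of width $d$* receives $b$ and an independent random seed. In round $t$ it chooses $L_t,R_t\in\mathbb R^{n\times d}$ and receives $A_i^\top L_t$ and $A_iR_t$ for all $i$. It then outputs a matrix $X_t$. All choices may be arbitrary measurable functions of the information received.

One round supplies the full Jacobian of the residual in (1). One AGN iteration takes two rounds.

Let $\mathcal U_t$ and $\mathcal V_t$ be the spans of the left and right queries so far. The method knows $\mathcal A$ on

$$\mathcal T_t=\{X:\ P_{\mathcal U_t}^\perp XP_{\mathcal V_t}^\perp=0\}.$$

### 3.2 The probing Gauss-Newton (PGN) method

Let $\bar\Sigma$ be an $r\times r$ diagonal matrix. Let $\bar U,\bar V\in\mathbb R^{n\times r}$ have columns in $\mathcal U_t,\mathcal V_t$. The basic step is a damped Gauss-Newton problem in the unexplored directions:

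$$\min_{\Xi_U\perp\mathcal U_t,\ \Xi_V\perp\mathcal V_t}\big\|b-\mathcal A(\bar U\bar\Sigma\bar V^\top+\Xi_U\bar\Sigma\bar V^\top+\bar U\bar\Sigma\Xi_V^\top)\big\|^2+n\bar e^2\big(\|\Xi_U\|_F^2+\|\Xi_V\|_F^2\big),\tag{2}$$

where $\bar e^2=\operatorname{tr}[\bar\Sigma(I-\bar U^\top\bar U)\bar\Sigma(I-\bar V^\top\bar V)]$. This problem uses $\mathcal A$ only on $\mathcal T_t$.

Put $\ell=\log n$ and $h=\lceil\sqrt{\log\ell}\,\rceil$. For each $j\le r$, draw a list of $\lceil\ell\rceil$ independent $N(0,I/n)$ vectors. A *schedule* specifies $\bar\Sigma$, with entries in $h^{-1}\mathbb Z\cap(0,h]$, and the following data for each $j$:

- a launch round and a retirement round, each at most $\ell^2$ or "never";
- one vector from list $j$;
- a number, at most $h$, of *update rounds* following retirement;
- $h$ coefficient vectors in $(h^{-1}\mathbb Z\cap[-1,1])^r$.

**Algorithm 1 (one run).** Start from $\bar U=\bar V=0$. Rounds alternate between the right and left sides. A right round $t+1$ proceeds as follows, and a left round is its transpose.

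1. Solve (2), and let $y$ be its residual vector, normalized to unit length. Stop the run if $\bar e^2\le0$ or the residual vanishes.
2. If probe $j$ is launched now, set it to its chosen vector projected onto $\mathcal V_t^\perp$.
3. Query all active probes. In an update round, also query $\Xi_V$ and set $\bar V\leftarrow\bar V+\Xi_V$.
4. Replace each probe $p$ by $P_{\mathcal U_t}^\perp\mathcal A^*(y)p/\sqrt n$.
5. If probe $j$ retires now, delete it. For each of its last $h$ queried values $p$, add $pc^\top$ to the factor on the side of $p$. Here $c$ is the corresponding coefficient vector.

PGN holds out $\lceil\sqrt m\rceil$ measurements and runs all schedules in parallel on the rest. Each run keeps its own spans. At each round, PGN outputs the matrix $\bar U\bar\Sigma\bar V^\top$ with the smallest held-out residual.

For large $n$ there are at most $\ell^{6r}$ schedules. Thus PGN has polylogarithmic width, and a round takes polynomial time.

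## 4 Plateau analysis

Write $M=U\Sigma V^\top=\sum_j\sigma_ju_jv_j^\top$. Define $\varphi(x)=x$ for $x\le1$ and $\varphi(x)=2-1/x$ for $x\ge1$. For $0\le k\le r$, let $\mu_k$ solve

$$F_k(\mu):=\sum_{j\le k}\varphi(\mu\sigma_j^2)+\sum_{j>k}\mu\sigma_j^2=\alpha.\tag{3}$$

Set $\mu_r=\infty$ if $\alpha\ge2r$. The sequence $\mu_k$ is nondecreasing.

Let $k_*$ be the first $k$ such that $k=r$ or $\mu_k\sigma_{k+1}^2\le1$. Put $\tau_0=0$ and $\tau_j=\infty$ for $j>k_*$. Define the remaining times recursively by

$$\sum_{k=0}^{j-1}(\tau_{k+1}-\tau_k)\log^+(\mu_k\sigma_j^2)=1,\qquad 1\le j\le k_*.\tag{4}$$

The finite times increase strictly when the singular values are distinct. The *optimal curve* is

$$E(\tau)=\alpha/\mu_k\qquad\text{for }\tau_k\le\tau<\tau_{k+1}.\tag{5}$$

On plateau $k$, the first $k$ components have been found. The squared overlap with a later component $j$ can grow by a factor $\max\{1,\mu_k\sigma_j^2\}$ per round. Equation (4) says that it must grow from $1/n$ to order one.

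For a general method at round $t$, set

$$U_\parallel=P_{\mathcal U_t}U,\quad V_\parallel=P_{\mathcal V_t}V,\quad O^U=U_\parallel^\top U_\parallel,\quad O^V=V_\parallel^\top V_\parallel,$$

$$s_j=O^U_{jj}+O^V_{jj},\qquad e^2=\operatorname{tr}[\Sigma(I-O^U)\Sigma(I-O^V)].$$

We add a subscript $t$ when needed. When $e>0$, define $\lambda>0$ and $Q^U,Q^V$ by

$$Q^U=\psi(\lambda\Sigma O^V\Sigma),\qquad Q^V=\psi(\lambda\Sigma O^U\Sigma),\qquad \alpha=\lambda e^2+\operatorname{tr}Q^U+\operatorname{tr}Q^V,\tag{6}$$

where $\psi(X)=X(I+X)^{-1}$ is operator monotone. The solution is unique and satisfies $\alpha/(3\operatorname{tr}\Sigma^2)\le\lambda\le\alpha/e^2$. It is Lipschitz in $(O^U,O^V)$ where $e$ is bounded below.

Let $D_k$ be diagonal, with entries $(1-1/(\mu_k\sigma_j^2))_+$ for $j\le k$ and zero otherwise. Equation (3) gives

$$\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma D_k\Sigma D_k)=\alpha/\mu_k.\tag{7}$$

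**Lemma 1 (Plateaus).** *Let $0\preceq O^U,O^V\preceq I$ be supported on the first $k$ coordinates, with $e>0$.*

*(a) If $O^U\preceq Q^U$ and $O^V\preceq Q^V$, then $\lambda\le\mu_k$ and $Q^U,Q^V\preceq D_k$.*

*(b) If $O^U=Q^U$ and $O^V=Q^V$, and both are positive definite on those coordinates, then $\lambda=\mu_k$ and $O^U=O^V=D_k$.*

## 5 Global convergence analysis

### 5.1 Assumptions and main results

**Assumption 1.** The rank $r$ and the values $\sigma_1>\dots>\sigma_r>0$ are fixed, and $m/n\to\alpha\in(0,\infty)$. The $A_i$ have independent $N(0,1)$ entries. The frames $U,V$ are independent, uniformly distributed, and independent of the $A_i$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-K})$ for every $K$.

**Theorem 1 (Optimal convergence curve).** *Under Assumption 1, fix $\tau>0$ different from every $\tau_k$, and let $T=\lfloor\tau\log n\rfloor$.*

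*(i) For every Jacobian method of width $n^{o(1)}$ and every $\varepsilon>0$, w.o.p.*
$$\min_{t\le T}\|X_t-M\|_F^2\ge E(\tau)-\varepsilon.$$

*(ii) For PGN, $\|X_T-M\|_F^2\to E(\tau)$ in probability.*

A *local Gauss-Newton step* at a rank-$r$ matrix $X$ minimizes $\|\mathcal A(Y)-b\|$ over the tangent space at $X$. It then takes a best rank-$r$ approximation of the minimizer. It uses one round.

**Theorem 2 (Recovery at the degrees-of-freedom limit).** *Under Assumption 1, let $\alpha>2r$. Then $\tau_r\le r/\log(\alpha/r)<r/\log2$. Fix any $\tau>\tau_r$, and start local Gauss-Newton from the output of PGN at round $\lfloor\tau\log n\rfloor$. With probability tending to one, its iterates satisfy*
$$\|X^{(i)}-M\|_F\le C\,2^{-2^i}\qquad\text{for all }i\ge0,$$
*where $C$ depends only on $\alpha$ and $\Sigma$.*

If a method commutes in law with rotations of the rows and columns, its error distribution does not depend on $U,V$. For such a method these results hold for every deterministic $M$ with the given spectrum. This applies to PGN, and to AGN with a Gaussian start.

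**Remark 1 (Consequence for AGN).** Fix $d$. Take $\alpha$ large enough that $\mathcal A/\sqrt m$ has any prescribed rank-$(d+r)$ restricted isometry constant $\delta<1$ with high probability [22]. Start AGN with Gaussian entries of variance $O(1/n)$, so that its initial normalized loss is $O(1)$. By Theorem 1(i), that loss stays above $\frac{1-\delta}2\|M\|_F^2-o(1)$ for order $\log n$ iterations. Hence no Q-linear factor below one holds independently of $n$, and the complexity $\log(1/\varepsilon)$ listed in [1] cannot be dimension-free. The proof of Lemma 6 in [1] uses $\langle A,B\rangle\ge\sigma_{\min}(A)\|B\|_F$, which fails for invertible $A$ and $B=-A$.

### 5.2 Proof sketch

Condition on the method's information and on $U_\parallel,V_\parallel$. The remaining unknowns then form an approximately linear Gaussian model. Its posterior variance can be computed however adaptively the queries were chosen. Since the singular vectors have unit norm, that variance also determines the size of the posterior mean.

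Solve (2) at $(\bar U,\bar V,\bar\Sigma)=(U_\parallel,V_\parallel,\Sigma)$. Put $\hat U=U_\parallel+\Xi_U$ and $\hat V=V_\parallel+\Xi_V$, and let $\hat\rho$ be the residual. Let $\Pi_t$ be the orthogonal projection onto $\mathcal T_t$, and put $\rho=b-\mathcal A(\Pi_tM)$.

Below, $o(1)$ denotes a quantity that is w.o.p. smaller than any fixed positive constant. This is uniform over $t\le\ell^2$ and over methods of a given width $n^{o(1)}$.

**Lemma 2 (One round).** *Fix $c>0$. On the event $e_t\ge c$, the following hold, with the analogous statements for $V$.*

*(a) $\hat U^\top\hat U=Q^U_t+o(1)$ and $P_{\mathcal U_{t+1}}U=P_{\mathcal U_{t+1}}\hat U+o(1)$. In particular, $O_t^U\preceq O^U_{t+1}\preceq Q^U_t+o(1)$.*

*(b) $\|X_t-M\|_F^2\ge\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma Q^U_t\Sigma Q^V_t)-o(1)$.*

*(c) Both $\|\hat\rho\|^2/n$ and $\langle\hat\rho,\rho\rangle/n$ equal $\lambda_te_t^4+o(1)$.*

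Lemmas 1 and 2 give the heights of the plateaus. Their lengths require an estimate that remains accurate for overlaps near $1/n$.

**Lemma 3 (Growth of a hidden component).** *Fix $c,\varepsilon>0$. W.o.p., whenever $t\le\ell^2$, $e_t\ge c$ and $s_{j,t}\le n^{-\varepsilon}$,*
$$s_{j,t+1}\le(\lambda_t\sigma_j^2+\varepsilon)s_{j,t}+n^{\varepsilon-1}.$$

The probes of PGN attain the rate in Lemma 3, and its update rounds attain equality in Lemma 2(a). Slightly staggered launch times prevent the probes from interfering with each other.

## 6 Numerical examples

These values come from (3)–(5). They are not simulations.

- **Rank one, $\sigma_1=1$.** For $\alpha>1$, the squared error stays at $1$ until round $\log n/\log\alpha$. It then drops to $\alpha(2-\alpha)$ if $\alpha<2$, and to $0$ otherwise.
- **Rank two, $\Sigma=\operatorname{diag}(1,\frac12)$, $\alpha=5$.** Here $\mu_0=4$ and $\mu_1=6+2\sqrt{10}$. The squared error is $1.25$ until $\tau_1\approx0.721$, then about $0.406$ until $\tau_2\approx1.610$, and then $0$.
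- **Effect of conditioning, $\alpha>2r$.** As the singular values merge, $\tau_r\to1/\log(\alpha/r)$. As all consecutive ratios grow, $\tau_r\to\sum_{k<r}1/\log(\alpha-2k)$. For large $\alpha$, conditioning can therefore cost a factor of nearly $r$, even for the best method.

## 7 Conclusion

For Gaussian sensing with a fixed spectrum of distinct singular values, Gauss-Newton steps with random probes recover the target at the degrees-of-freedom limit. They also attain the best convergence curve available to any Jacobian method of subpolynomial width.

**Limitations.** The results are asymptotic and do not cover growing rank, growing condition number or repeated singular values. PGN enumerates schedules and is a theoretical construction. We do not claim that AGN itself attains the curve. The lower bound counts Jacobian evaluations, so it does not cover methods that form the entire matrix $\mathcal A^*(y)$ in one step.

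## A Appendix

### A.1 Preliminaries

Put $M_j=\sigma_ju_jv_j^\top$. All query spans considered have dimension at most $\bar d=n^{o(1)}$. Until Section A.3.2 we condition on the seed. The *transcript* consists of $b$ and the responses so far.

We use four standard Gaussian facts.

- After adaptively revealing $\mathcal A$ on a subspace, its restriction to the orthogonal complement is still standard Gaussian. For fixed $M$, revealing $b$ counts as one such query.
- The singular values of an $m\times N$ standard Gaussian matrix, $N\le m$, lie in $\sqrt m\pm(\sqrt N+x)$ with probability at least $1-2e^{-x^2/2}$.
- For a standard Gaussian $z\in\mathbb R^m$ and a fixed $K$ with $\|K\|=O(1)$, we have $|z^\top Kz-\operatorname{tr}K|\le n^{3/4}$ except with probability $O(e^{-c\sqrt n})$.
- By the covering argument of [22], w.o.p.
$$\|\mathcal A(X)\|\le C\sqrt n\,\|X\|_F\quad\text{whenever }\operatorname{rank}X\le4r.\tag{8}$$

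#### A.1.1 The law of the transcript

Record the responses as $g_a=\mathcal A(w_a)$, where $w_1,w_2,\dots$ is an adaptively generated orthonormal basis of $\mathcal T_t$.

**Lemma 4.** *Run a method on $b=\mathcal A(M')+\nu\xi$, where $M'$ and $\nu\ge0$ are fixed and $\xi$ is an independent standard Gaussian vector. Put $\tilde e^2=\|M'-\Pi_tM'\|_F^2+\nu^2$. On $\{\tilde e>0\}$, the transcript has density*
$$p_0(g)\,(2\pi\tilde e^2)^{-m/2}\exp\Big(-\frac{\|b-\mathcal A(\Pi_tM')\|^2}{2\tilde e^2}\Big),$$
*where $p_0$ is the standard Gaussian density.*

*Proof.* The query $w_a$ is determined by $b,g_1,\dots,g_{a-1}$. The conditional density of $g_a$ is therefore the same as if $w_1,\dots,w_a$ had been fixed in advance at their realized values. Multiplying these densities by that of $b$ gives the joint density of the nonadaptive experiment. Factor this joint density by conditioning on $g$. ∎

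**Lemma 5.** *Fix $U,V$ of bounded norm and $\varepsilon>0$. W.o.p., for all $t\le\ell^2$ and all $j$,*
$$\big|\|\rho\|^2-m\|M-\Pi_tM\|_F^2\big|\le n^{1/2+\varepsilon},\qquad|\langle\rho,\mathcal A(\Pi_tM_j)\rangle|\le n^{1/2+\varepsilon}\|\Pi_tM_j\|_F.$$

*Proof.* Define
$$\mathcal E_t=\operatorname{span}\{M_j,\Pi_sM_j:\ j\le r,\ s\le t\},\qquad\mathcal R_t=\mathcal T_t+\operatorname{span}\{M_j\}.$$
The restriction of $\mathcal A$ to $\mathcal R_t$ determines $\mathcal E_{t+1}$, and $\Pi_t\mathcal E_{t+1}\subset\mathcal E_t\subset\mathcal R_t$.

If $X\in\mathcal E_{t+1}$ is orthogonal to $\mathcal E_t$, then $\|\Pi_tX\|_F^2=\langle X,\Pi_tX\rangle=0$. Hence $X\perp\mathcal R_t$. It follows that $\mathcal A$ maps an adapted orthonormal basis of $\mathcal E_t$ to independent standard Gaussian vectors. Pad their number to $r(\lfloor\ell^2\rfloor+1)$ and apply the singular value bound. This gives, w.o.p.,
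$$|\langle\mathcal A(X),\mathcal A(Y)\rangle-m\langle X,Y\rangle|\le n^{(1+\varepsilon)/2}\|X\|_F\|Y\|_F\qquad(X,Y\in\mathcal E_t).$$
Finally, $\rho=\mathcal A(M-\Pi_tM)$ and $M-\Pi_tM\perp\Pi_tM_j$. ∎

#### A.1.2 The linearized model

Write $\theta=(U_\perp,V_\perp)=(U-U_\parallel,V-V_\parallel)$. On $(\mathcal U_t^\perp)^r\times(\mathcal V_t^\perp)^r$, define
$$B(\Xi_U,\Xi_V)=\mathcal A(\Xi_U\Sigma V_\parallel^\top+U_\parallel\Sigma\Xi_V^\top).$$
Let $B_j^U,B_j^V$ be the blocks of $B$ acting on the $j$th columns. Set
$$H=I+\frac{B^\top B}{ne^2},\qquad\Gamma=e^2I+\frac{BB^\top}n,\qquad\text{so that}\qquad I-H^{-1}=\frac{B^\top\Gamma^{-1}B}n.$$
Let $\hat\theta$ be the minimizer of (2) used in Lemma 2, and put $z=\theta-\hat\theta$. The normal equations give
$$\hat\rho=\rho+Bz,\qquad\hat\theta=\frac{B^\top\hat\rho}{ne^2},\qquad nHz=n\theta-\frac{B^\top\rho}{e^2}.\tag{9}$$

**Lemma 6.** *Fix $U,V$ of bounded norm. On $\{e\ge c\}$,*
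$$n^{-2}\operatorname{tr}\big[(B_j^U)^\top\Gamma^{-1}B_k^U\big]=Q^U_{jk}+o(1)\sqrt{O^V_{jj}O^V_{kk}},$$
*and likewise with $U$ and $V$ exchanged.*

*Proof.* We first recall the Marchenko-Pastur calculation [23]. Let $Z_1,\dots,Z_{2r}$ be independent $m\times n$ standard Gaussian matrices. Let $\Gamma=e^2I+\sum_a\beta_aZ_aZ_a^\top/n$ with bounded $\beta_a\ge0$, and put $\hat\lambda=\operatorname{tr}\Gamma^{-1}/n$. Remove one column at a time and apply the Sherman-Morrison formula and Gaussian concentration. Except with probability $O(e^{-c\sqrt n})$,
$$n^{-2}\operatorname{tr}(Z_a^\top\Gamma^{-1}Z_{a'})=\mathbf 1_{a=a'}\frac{\hat\lambda}{1+\beta_a\hat\lambda}+O(n^{-1/4}).\tag{10}$$
The identity $m=\operatorname{tr}(\Gamma^{-1}\Gamma)$ then gives
$$\alpha=e^2\hat\lambda+\sum_a\psi(\beta_a\hat\lambda)+o(1).\tag{11}$$

We now account for adaptivity. Reveal the orthonormalized queries one at a time. When a right vector $v$ is queried, consider vectors $x$ orthogonal to the current left span and to the columns of $U$. The matrices $xv^\top$ are orthogonal to everything revealed, including $M$. Thus $x\mapsto\mathcal A(xv^\top)$ is a fresh Gaussian map. Complete it with independent Gaussians to an $m\times n$ matrix, and do the same for left queries. After padding, this gives $2\bar d$ independent standard Gaussian matrices.

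Orthonormal linear combinations of these matrices are again independent and standard Gaussian. A net of size $\exp(O(\bar d\log n))$ makes (10), (11) and the bounds $\|Z_a\|=O(\sqrt n)$ uniform over such combinations, over bounded $\beta_a$, and over bounded $e\ge c$.

Take a singular value decomposition $V_\parallel\Sigma=\sum_a\sqrt{\beta_a}\,c_aw_a^\top$. Then
$$B_j^Ux=\sum_a\sqrt{\beta_a}\,w_{aj}\,\mathcal A(xc_a^\top).$$
Each map $x\mapsto\mathcal A(P_{\mathcal U_t}^\perp xc_a^\top)$ differs from the corresponding Gaussian combination by a matrix of rank at most $\bar d+r$ and norm $O(\sqrt n)$. The same holds on the other side. These differences change (10) by $O((\bar d+r)/n)$.

The $\beta_a$ are the eigenvalues of $\Sigma O^V\Sigma$ and $\Sigma O^U\Sigma$. Hence (11) and (6) give $\hat\lambda=\lambda+o(1)$. Sum (10), using $\sum_a\beta_aw_{aj}^2=\sigma_j^2O^V_{jj}$ to bound the error. ∎

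#### A.1.3 A Gaussian prior

We prove Lemmas 2 and 3 when $U,V$ have independent $N(0,1/n)$ entries, on the event
$$\mathcal N=\{\|U^\top U-I\|\le n^{-K_0},\ \|V^\top V-I\|\le n^{-K_0}\},$$
where $K_0$ is a large constant. The quantities of Section 4 keep their defining formulas.

This suffices for Assumption 1. The Wishart density gives $\mathbb P(\mathcal N)\ge n^{-C}$, so overwhelming probability survives conditioning on $\mathcal N$. Under this conditioning, the polar factors of $U,V$ are uniform frames within $n^{-K_0}$ of $U,V$. The transcript has norm at most $n^2$ w.o.p. On this event and $\{e\ge c\}$, Lemma 4 shows that replacing $U,V$ by their polar factors changes the transcript density by a factor of at most two. It changes each quantity in Lemmas 2 and 3 by at most $n^{-2}$, since these quantities have polynomial Lipschitz constants there. Decreasing $c$ and $\varepsilon$ absorbs these changes.

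Call a point *regular* if it lies in $\mathcal N$, has $e\ge c$, and satisfies Lemma 5 and the bound (8) on $\mathcal T_t$. At a regular point,
$$\|B\|,\ \|\rho\|,\ \|\hat\rho\|=O(\sqrt n),\qquad\|\hat\theta\|=O(1).$$
Let $\mathcal G$ be generated by the transcript and $U_\parallel,V_\parallel$.

**Lemma 7.** *Let $K$ and $f$ be a $\mathcal G$-measurable operator and vector of bounded norm. For every $\varepsilon>0$, w.o.p. at regular points,*
$$\langle Hz,K\theta+f\rangle=\frac{\operatorname{tr}K}n+O(n^{\varepsilon-1/2}).\tag{12}$$
*Consequently,*
$$\langle z,Kz+f\rangle=\frac{\operatorname{tr}(H^{-1}K)}n+o(1).\tag{13}$$

*Proof.* By Lemma 4, the conditional density of $\theta$ given $\mathcal G$ is proportional to $\exp(-W)$ on $\{\tilde e>0\}$, where
$$W(\theta)=\frac n2\|\theta\|^2+\frac{\|\rho(\theta)\|^2}{2\tilde e^2}+m\log\tilde e,\qquad\tilde e=\|U_\perp\Sigma V_\perp^\top\|_F.$$
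At a regular point, $\tilde e=e+O(n^{-K_0})$. Lemma 5 and (9) give
$$\nabla W=n\theta-\frac{B^\top\rho}{\tilde e^2}+\Big(m-\frac{\|\rho\|^2}{\tilde e^2}\Big)\frac{\nabla\tilde e}{\tilde e}=nHz+O(n^{1/2+\varepsilon}).$$
The Hessian of $W$ is $O(n)$ in a neighborhood of constant radius.

Apply the injective maps $\theta\mapsto\theta\pm n^{-1/2}(K\theta+f)$. Including the Jacobian, they change the logarithm of the density at a regular point by
$$\mp n^{-1/2}\big(\langle\nabla W,K\theta+f\rangle-\operatorname{tr}K\big)+O(1).$$
The image of any set has conditional probability at most one. The regular points where the bracket exceeds $n^{1/2+\varepsilon}$ in absolute value therefore have probability $O(e^{-n^\varepsilon})$. This proves (12).

For (13), apply (12) to the affine map $\theta\mapsto H^{-1}(Kz+f)$. ∎

When $K$ and $f$ are bounded only at regular points, we set them to zero wherever their bounds fail. This preserves measurability.

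### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

Put $x_j=\lambda\sigma_j^2$. Let $D=\operatorname{diag}(q_j)$, where $q_j=(1-1/x_j)_+$ for $j\le k$ and $q_j=0$ otherwise.

(a) Iterate the monotone map $O\mapsto\psi(\lambda\Sigma O\Sigma)$ from the projection onto the first $k$ coordinates. The iterates decrease to $D$. By induction, each dominates $O^U,O^V,Q^U,Q^V$. Hence $D$ does too.

Write $O^U=D-S^U$ and $O^V=D-S^V$. The matrices $S^U,S^V$ are positive semidefinite, and their $j$th diagonal entries vanish when $q_j=0$. When $q_j>0$, we have $x_j(1-q_j)=1$. The terms linear in $S^U,S^V$ therefore cancel in
$$\alpha\ge\lambda e^2+\operatorname{tr}O^U+\operatorname{tr}O^V=\sum_j\big[x_j(1-q_j)^2+2q_j\big]+\lambda\operatorname{tr}(\Sigma S^U\Sigma S^V)\ge F_k(\lambda).$$
Thus $\lambda\le\mu_k$ and $D\preceq D_k$.

(b) Let $W^U,W^V$ be the inverses of the leading $k\times k$ blocks of $O^U,O^V$. The fixed-point equations become
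$$W^U_{ij}=\mathbf 1_{i=j}+\frac{W^V_{ij}}{\sqrt{x_ix_j}},\qquad W^V_{ij}=\mathbf 1_{i=j}+\frac{W^U_{ij}}{\sqrt{x_ix_j}}.$$
Positivity of the diagonal forces $x_j>1$ for $j\le k$. The unique solution then gives $O^U=O^V=D$. Both inequalities displayed in (a) are now equalities, so $\lambda=\mu_k$. ∎

#### A.2.2 Proof of Lemma 2

Write $z=(z_U,z_V)$, so that $U=\hat U+z_U$.

(a) Equation (13) and Lemma 6 give
$$\hat U^\top z_U=o(1),\qquad z_U^\top z_U=I-Q^U+o(1).$$
Since $U^\top U=I+o(1)$, the first claim follows. The space $\mathcal U_{t+1}$ is $\mathcal G$-measurable and has dimension $o(n)$. Applying (13) to $\|P_{\mathcal U_{t+1}}z_U\|_F^2$ proves the second.

(b) We may assume $\|X_t\|_F\le2\|\Sigma\|_F$, since otherwise the bound is immediate. Expand
$$\langle X_t,M\rangle=\langle X_t,(\hat U+z_U)\Sigma(\hat V+z_V)^\top\rangle.$$
The terms linear in $z$ are $o(1)$ by (13). The quadratic term has a matrix $K$ with $\|K\|_F=O(1)$, so $\operatorname{tr}(H^{-1}K)/n=O(n^{-1/2})$. Therefore
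$$\|X_t-M\|_F^2\ge\|M\|_F^2-\|\hat U\Sigma\hat V^\top\|_F^2-o(1).$$
Now apply (a).

(c) Equation (13) and Lemma 6 give $\langle\hat\rho,Bz\rangle/n=o(1)$ and
$$\frac{\|Bz\|^2}n=\frac{e^2\operatorname{tr}(I-H^{-1})}n+o(1)=e^2(\operatorname{tr}Q^U+\operatorname{tr}Q^V)+o(1).$$
Also $\rho=\hat\rho-Bz$ and $\|\rho\|^2/n=\alpha e^2+o(1)$. Both claims follow from (6). ∎

#### A.2.3 Proof of Lemma 3

We compare the true model with one in which $M_j$ is replaced by independent noise. We shift the other components to explain as much of its effect as possible.

Write $s=s_{j,t}$. Split $\theta=(\theta_j,\theta')$ and $B=(B_j,B')$, where $\theta_j$ contains the $j$th columns on both sides. At regular points,
$$w:=\mathcal A(\Pi_tM_j)=B_j\theta_j+w_0,\qquad\|B_j\|=O(\sqrt{ns}),\qquad\|w_0\|=O(s\sqrt n),$$
with $w_0$ measurable with respect to $\mathcal G$. Define
$$\Gamma'=e^2I+B'B'^\top/n,\qquad\Delta=B'^\top\Gamma'^{-1}w/n.$$
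Then $\|\Delta\|=O(\sqrt s)$, and
$$n\|\Delta\|^2+\|w-B'\Delta\|^2/e^2=w^\top\Gamma'^{-1}w.$$

Let $\mathbb P_\nu$ have the same prior, with data $b=\mathcal A(M-M_j)+\nu\xi$. Let $p$ and $p_\nu$ be the joint densities of the factors and the transcript in the two models.

At the shifted point $(\theta_j,\theta'+\Delta)$, the part of $M-M_j$ orthogonal to $\mathcal T_t$ has squared norm $e^2-\sigma_j^2+o(1)$. Choose $\nu^2\in n^{-2}\mathbb Z\cap[0,2\sigma_j^2]$ so that the variance in Lemma 4 is $e^2+O(n^{-2})$. The residual at this point is $\rho+w-B'\Delta$. By (9),
$$J:=\log\frac{p(\theta_j,\theta')}{p_\nu(\theta_j,\theta'+\Delta)}=n\langle Hz,(0,\Delta)\rangle+\frac{\langle\rho,w\rangle}{e^2}+\frac12w^\top\Gamma'^{-1}w+O(1).$$
If $s=0$, the first three terms vanish. Suppose that $s>0$.

The map $\theta\mapsto(0,\Delta)/\sqrt s$ is affine with bounded coefficients, and its linear part has trace zero. By (12) and Lemma 5, the first two terms are $O(n^{1/2+\varepsilon/8}\sqrt s)$.

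For the third term, put $K=B_j^\top\Gamma^{-1}B_j/(ns)$, which has bounded norm. We have $\|\Gamma-\Gamma'\|=O(s)$ and, by (9), $\|\hat\theta_j\|=O(\sqrt s)$. The block of $H^{-1}$ belonging to $\theta_j$ is $I+O(s)$. Thus (13) and Lemma 6 give
$$\frac{w^\top\Gamma'^{-1}w}{ns}=\frac{\operatorname{tr}K}n+o(1)=\frac{Q^U_{jj}+Q^V_{jj}}s+o(1)\le\lambda\sigma_j^2+o(1).$$
We conclude that, w.o.p.,
$$J\le\tfrac n2\big[(\lambda\sigma_j^2+\varepsilon/2)s+n^{\varepsilon/2-1}\big].\tag{14}$$

Under $\mathbb P_\nu$, the pair $(u_j,v_j)$ is independent of the transcript. Conditionally on the transcript, $ns_{j,t+1}$ is therefore chi-squared with at most $2\bar d$ degrees of freedom. For $0<\eta<1$,
$$\mathbb P_\nu(s_{j,t+1}\ge a)\le\eta^{-\bar d}e^{-(1-\eta)na/2}.$$

Suppose that (14) holds and the conclusion of the lemma fails. Put $a=\lfloor ns_{j,t+1}\rfloor/n$. Then $n^{\varepsilon-1}/2\le a\le3$. Since $\lambda\le\alpha/c^2$, we also have $J\le(1-2\eta)na/2$ for a fixed small $\eta>0$.

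The shift does not depend on $\theta'$, so it preserves Lebesgue measure. It also leaves $s_{j,t+1}$ unchanged. For each pair $(a,\nu)$, the probability of this event is therefore at most $\eta^{-\bar d}e^{-\eta na/2}$. There are polynomially many pairs and $\bar d=n^{o(1)}$, so a union bound completes the proof. ∎

### A.3 Proofs of the theorems

We return to Assumption 1. Let $k(u)=k$ for $u\in[\tau_k,\tau_{k+1})$, and put
$$\zeta_j(\tau)=\int_0^{\min(\tau,\tau_j)}\log^+(\mu_{k(u)}\sigma_j^2)\,du.$$
These functions are Lipschitz and nondecreasing. They satisfy $1\ge\zeta_1\ge\dots\ge\zeta_r$, and $\zeta_j(\tau)<1$ exactly when $\tau<\tau_j$.

#### A.3.1 Proof of Theorem 1(i)

Suppose that $k<r$ and $s_{j,t}=o(1)$ for all $j>k$. Then $e_t\ge\sigma_r/2$. By Lemma 2(a), every limit of the overlap matrices satisfies the hypotheses of Lemma 1(a). Compactness gives
$$\lambda_t\le\mu_k+o(1),\qquad Q^U_t,Q^V_t\preceq D_k+o(1).\tag{15}$$

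We next show that, for fixed $\varepsilon>0$ and $\bar\tau$, w.o.p.
$$s_{j,t}\le n^{\zeta_j(t/\ell)-1+\varepsilon}\qquad(j\le r,\ t\le\bar\tau\ell).\tag{16}$$
Choose a small $\delta$, then a much smaller $\eta$, and put $u_t=t/((1-\delta)\ell)$. We claim that
$$s_{j,t}\le t(1+\eta)^t\,n^{\eta-1+(1-\delta)\zeta_j(u_t)}\qquad\text{whenever }u_t\le\tau_j.$$
The right side is at most $n^{-\delta/2}$, and the claim holds at $t=0$. Suppose it holds at $t$ and $u_{t+1}\le\tau_j$. Then (15) applies with $k=k(u_t)<j$. Lemma 3 gives
$$s_{j,t+1}\le(1+\eta)\max\{1,\mu_k\sigma_j^2\}\,s_{j,t}+n^{\eta-1}.$$
Since $\mu_{k(u)}$ is nondecreasing, the claim follows at $t+1$. For $u_t>\tau_j$, use $s_{j,t}\le2$ and $\zeta_j(t/\ell)\ge1-O(\delta)$. This proves (16).

Now let $\tau_k<\tau<\tau_{k+1}$ with $k<r$. By (16), the bounds (15) hold for all $t\le T$. Lemma 2(b) and (7) give the result.

If $k=r$ and $\alpha\ge2r$, there is nothing to prove. If $\alpha<2r$, put $e_*=\|\Sigma(I-D_r)\|_F>0$. Whenever $e_t\ge e_*/2$, Lemmas 1 and 2 give (15) with $k=r$, and hence $e_{t+1}\ge e_*-o(1)$. Induction from $e_0\ge e_*$ gives (15) at every round. Lemma 2(b) and (7) again give the result. ∎

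#### A.3.2 Proof of Theorem 1(ii)

Each run is a Jacobian method using $m-o(n)$ measurements. Lemma 2 and (16) therefore hold for all runs simultaneously. Each held-out squared residual is the squared error times a chi-squared variable with $\lceil\sqrt m\rceil$ degrees of freedom. Thus PGN selects the best run up to a factor $1+o(1)$. By part (i), it suffices to find one run whose squared error is at most $E(\tau)+\varepsilon$.

We choose its schedule online, using $M$, and take $\bar\Sigma=\Sigma+o(1)$. Constants $c,C,C_0,a_0$ depend only on $\alpha$ and $\Sigma$. Call the state *accurate* if $(\bar U,\bar V)=(U_\parallel,V_\parallel)+o(1)$.

**Step 1: the probe recursion.** Put $R=M-\Pi_tM$. Given $M$ and the past,
$$(I-\Pi_t)\mathcal A^*(y)=G+\sqrt n\,\gamma R,\qquad\gamma=\frac{\langle y,\rho\rangle-\langle G,R\rangle}{e^2\sqrt n},$$
where $G$ is standard Gaussian on $\mathcal T_t^\perp$. This remains true when the schedule depends on $M$ and the past.

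A right probe $p$ has overlap vector $a=V^\top p$. Its successor is $p^+=\gamma Rp+Gp/\sqrt n$, with overlap vector
$$a^+=U^\top p^+=\gamma(I-O^U)\Sigma a+\xi/\sqrt n.\tag{17}$$
Here $\xi$ is conditionally centered Gaussian with covariance at most $\|p\|^2I$. Left probes satisfy the same formula with $O^V$. If $\gamma$ and the norms of two probes $p,p'$ are bounded, then w.o.p.
$$\langle p^+,p'^+\rangle=\langle p,p'\rangle+O(\|a\|\|a'\|+n^{-1/3}).\tag{18}$$

By (8), when $e$ is bounded below, the minimizer of (2) and its residual divided by $\sqrt n$ are locally Lipschitz in $(\bar U,\bar V,\bar\Sigma)$. If the state has a small error $\eta$, Lemma 2(c) therefore gives
$$\gamma=\sqrt\lambda+O(\eta)+o(1).\tag{19}$$

**Step 2: the schedule.** Choose small constants $\delta_{k_*},\dots,\delta_1,\delta_0$ in this order, with $\delta_{j-1}\ll\delta_j^2$. For $j\le k_*$, put
$$\vartheta_j=\inf\{u:\zeta_j(u)>0\}+\delta_j^2,\qquad T_j=\lfloor(\tau_j-\delta_j)\ell\rfloor.$$
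Launch probe $j$ at round $\lceil\vartheta_j\ell\rceil$, using the vector from its list with the largest $|a_j|$. With probability tending to one, this gives $|a_j|\ge\sqrt{(\log\ell)/n}$. Do not launch the other probes.

We prove the following together, by induction over the rounds.

1. Until round $T_j$, probe $j$ satisfies $\|a\|\le n^{-c'}$, where $c'>0$ depends on the $\delta$'s.
2. Probe $j$ retires and its updates finish before round $(\tau_j+C_0\delta_j)\ell$. The state is then accurate, and $O^U,O^V$ are within $\delta_0$ of $D_j$.
3. The state always has error $O(a_0)+o(1)$, and each probe satisfies $\sum_t\|a_t\|^2=O(a_0^2)+o(1)$. Here $a_0$ is a small constant chosen in Step 4.

At most one active probe is past its time $T_j$. By (18), the probes have norms in $[1/2,2]$ and polynomially small mutual inner products. Between the end of one group of updates and the next $T_j$, the matrices $U_\parallel,V_\parallel$ therefore change by $o(1)$ in total.

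Call round $t$ *calm at level $k$* if $(\tau_k+C_0\delta_k)\ell\le t<T_{k+1}$, where $T_{k_*+1}=\infty$. In a calm round with $k<r$, the matrix in (17) is within $O(\delta_0)$ of the diagonal matrix with entries
$$(\mu_k\sigma_i^2)^{-1/2}\le1-c\quad(i\le k),\qquad(\mu_k\sigma_i^2)^{1/2}\quad(i>k).\tag{20}$$
Whenever a probe is active before its time $T_j$, we have $e\ge\sigma_r/2$ by (16). Hence $c\le\gamma\le C$ by (19).

**Step 3: growth until $T_j$.** Define
$$\omega_{i,t}=\min\{1,n^{(\zeta_i(t/\ell)-1)/2+\delta_0}\}.$$
By (16), the $i$th columns of $U_\parallel,V_\parallel$ have norm at most $\omega_{i,t}$. When $\omega_{i,t}<1$, they have norm at most $n^{-\delta_0/2}\omega_{i,t}$.

For probe $j$, put $\tilde a_i=a_i/\omega_{i,t}$. Every probe is queried in the next round, so $|\tilde a_i|\le C$. In these coordinates, the matrix in (17) has bounded entries, and its off-diagonal $(i,l)$ entry is $O(\omega_{l,t}^2)$. In a calm round at level $k$, off-diagonal entries with $i>k$ or $l>k$ are $O(n^{-\delta_0/2})$. By (20), the matrix then has norm at most $1+C\delta_0$.

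At most $C\delta_{j-1}\ell$ rounds before $T_j$ are not calm. Products of consecutive leading $(j-1)\times(j-1)$ blocks therefore have norm at most $n^{C\delta_{j-1}}$.

Put $\chi=\zeta_j(\vartheta_j)=O(\delta_j^2)$. Because the singular values are distinct,
$$\zeta_i(\vartheta_j)\ge\chi+c\delta_j^2\qquad(i<j).$$
The initial values and noise terms in the coordinates $\tilde a_i$, $i<j$, are thus at most $n^{-\chi/2-c\delta_j^2}$. The input from coordinates $l\ge j$ is $O(\omega_{j,t}^2)\le n^{-c\delta_j}$, which is smaller still. Summing the recursion and decreasing $c$ gives
$$\|\tilde a_{<j}\|\le n^{-\chi/2-c\delta_j^2}.\tag{21}$$
Together with $|a_i|\le C\omega_{j,t}$ for $i\ge j$, this proves claim 1.

Now consider coordinate $j$. Initially $|\tilde a_j|\ge n^{-\chi/2-\delta_0}$. Its diagonal multiplier lies in $[c,C]$ and equals $1+O(\delta_0)$ in calm rounds. Products of these multipliers lie between $n^{-C\delta_{j-1}}$ and $n^{C\delta_{j-1}}$. By (21) and the bound on $\omega_{j,t}^2$, all inputs from other coordinates together are $o(1)$ times the propagated initial value.

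For the noise, return to the unscaled coordinate $a_j$. Its multiplier exceeds one by a constant in calm rounds, and the first $c\ell$ rounds after launch are calm. Since few later rounds are not calm, the product of its first $i$ multipliers is at least $(1+c)^i$. Relative to the propagated initial value, the noise is at most
$$(\log\ell)^{-1/2}\sum_{i\ge1}(1+c)^{-i}|\xi_{j,i}|,$$
where $\xi_{j,i}$ is coordinate $j$ of the noise $i$ rounds after launch. The sum has bounded expectation when stopped at any failure of the induction. This expression thus tends to zero in probability. Consequently,
$$|a_j|\ge n^{-C\delta_j^2}\omega_{j,t}\qquad\text{from launch until }T_j.\tag{22}$$

**Step 4: retirement.** At $T_j$ we have $\omega_{j,t}=n^{-\Theta(\delta_j)}$ and $|a_i|\le n^{-c}$ for $i>j$. The preceding $c\ell$ rounds were calm at level $j-1$. During them, $a_{<j}$ contracted by (20), with inputs $O(\omega_{j,t}^2+n^{-1/3})$. Hence $\|a_{<j}\|\le n^{-c}+C\omega_{j,t}^2$. By (22), at $T_j$,
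$$\|(a_i)_{i\ne j}\|\le|a_j|,\qquad|a_j|\ge n^{-C\delta_j}.\tag{23}$$

For $k=j-1$, entry $j$ of (20) exceeds one and is strictly the largest. As long as $|a_j|\le a_0$ and it has grown geometrically, the state has error $O(a_0)+o(1)$. The matrix in (17) is then within $O(a_0+\delta_0)$ of (20). For small $a_0$, it follows that (23) persists and that $|a_j|$ grows by at least $1+c$ in each round.

Within $C\delta_j\ell$ rounds we reach $|a_j|\ge a_0$. Query this value of the probe and retire it. Each of these rounds added $pa^\top/\|p\|^2$ to $U_\parallel$ or $V_\parallel$, up to a polynomially small error. The terms more than $h$ rounds old have total norm $O((1+c)^{-h})$. Choose the coefficient vectors closest to $a/\|p\|^2$ for the last $h$ terms. Queried values on the same side are orthogonal, so the total rounding error is $O(h^{-1/2})$.

The state is now accurate again, and claim 3 is preserved. Moreover, one of $O^U,O^V$ is bounded below by $cI$ on the first $j$ coordinates. Indeed, it was bounded below on the first $j-1$, its $j$th row was $o(1)$ at $T_j$, and it has since gained at least $aa^\top/\|p\|^2$ with $|a_j|\ge a_0$.

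**Step 5: update rounds.** By Lemma 2(a) and the Lipschitz property in Step 1, each update keeps the state accurate. It replaces the overlap matrix on its side by the corresponding $Q+o(1)$. This applies for any fixed number of rounds, because
$$I-Q^U,\ I-Q^V\succeq(1+\alpha\sigma_1^2/e^2)^{-1}I$$
keeps $e$ bounded below over those rounds.

After two updates, both overlap matrices are bounded below by $cI$ on the first $j$ coordinates. Their other entries are $o(1)$ by (16). They increase, and their traces sum to at most $2r$. Among $N$ further pairs of updates, some pair therefore changes them by at most $2r/N$. Stop after that pair.

For a sufficiently large constant $N$, the resulting matrices are within $\delta_0$ of $D_j$. Otherwise, let $n\to\infty$ and then $N\to\infty$, and pass to a limit of counterexamples.

- If $e>0$ in the limit, Lemma 1(b) identifies both limits with $D_j$.
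- If $e=0$, then Section A.3.1 forces $j=r$ and $\alpha\ge2r$. Equation (6) gives $\lambda\to\infty$, so both limits equal $I=D_r$.

Both cases give a contradiction. Since $2N+2\le h$ for large $n$, the schedule is allowed. This proves claim 2 and closes the induction.

Finally, let $\tau_k<\tau<\tau_{k+1}$. For small $\delta$'s, round $T$ is calm at level $k$. The run outputs $U_\parallel\Sigma V_\parallel^\top+o(1)$. By (7), its squared error is
$$\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma O^U\Sigma O^V)+o(1)=E(\tau)+O(\delta_0)+o(1).$$
PGN does not depend on the $\delta$'s, which can be arbitrarily small. ∎

#### A.3.3 Proof of Theorem 2

For $k<r$, equation (3) gives $\alpha\le2k+(r-k)\mu_k\sigma_{k+1}^2$. Therefore
$$\mu_k\sigma_{k+1}^2\ge\frac{\alpha-2k}{r-k}\ge\frac\alpha r>2.$$
Thus $k_*=r$, and (4) gives $\tau_r\le r/\log(\alpha/r)$. By Theorem 1(ii), the starting error tends to zero in probability.

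Let $\mathbb T_X$ be the tangent space at a rank-$r$ matrix $X$. The space $\mathbb T_M$ is independent of $\mathcal A$ and has dimension $r(2n-r)$. Since $\alpha>2r$, w.o.p.
$$\|\mathcal A(Y)\|\ge c\sqrt n\,\|Y\|_F\qquad(Y\in\mathbb T_M).$$

Let $X$ have rank at most $r$, with $\eta=\|X-M\|_F$ small. Then $X$ has rank exactly $r$. For $Y\in\mathbb T_X$, the matrix $Y-P_{\mathbb T_M}Y$ has rank at most $2r$ and norm at most $C\eta\|Y\|_F$. By (8), the lower bound above holds on $\mathbb T_X$ with $c/2$, simultaneously for all such $X$.

Let $P,P'$ project onto the orthogonal complements of the column and row spaces of $X$. Then
$$M-P_{\mathbb T_X}M=PMP'=P(M-X)M^\dagger(M-X)P',$$
which has norm at most $\eta^2/\sigma_r$. The least-squares minimizer over $\mathbb T_X$ is therefore within $C\eta^2$ of $M$. Truncating it to rank $r$ at most doubles this distance. Hence
$$\|X^{(i+1)}-M\|_F\le C\|X^{(i)}-M\|_F^2,$$
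and the theorem follows by induction. ∎
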